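\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\hmu}{{\hat\mu_n}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Freezing and Optimality of the Empirical MEM]{On the Freezing and Local Minimax Optimality of the Empirical Maximum Entropy on the Mean Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The empirical \emph{Maximum Entropy on the Mean (MEM)} method regularizes an inverse problem using $n$ samples from an unknown prior. Its known $O(n^{-1/2})$ error bound has a constant that is typically exponential in the dimension. We determine what the method computes before this bound takes effect, and show that no estimator does substantially better. For any compactly supported prior, and outside a bounded number of dyadic ranges of $n$, the empirical solution is close to that of the population problem with the likelihood ratio capped at $n$. The capped solution is the exact MEM solution of a second prior, which $n$ samples cannot reliably distinguish from the first. For log-concave priors, bounded or not, and for discrete product priors, we obtain an explicit law at every $n$: the empirical regularization path follows the population path until the MEM function reaches $\log n$, and then freezes. These bounds control the dual error, which for least squares is the prediction error, with constants free of the dimension and of the fidelity parameter. Finally, we give a one-pass stochastic gradient method that matches the optimal sample size at every compactly supported prior up to polynomial factors.
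\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{d\times m}$ and $b\in\R^d$, and suppose that a signal $x$ with $Ax\approx b$ is to be recovered. The \emph{Maximum Entropy on the Mean (MEM) method} \cite{LBD,RSCHM,VCGHS} turns a prior distribution $\mu$ on $\R^m$ into the convex regularizer
\[
\kappa_\mu(x):=\inf\{\KL(Q\Vert\mu):\ \E_Q[X]=x\},
\]
called the \emph{MEM function}. For a convex fidelity term $g$ and a parameter $\alpha>0$, it returns
\begin{equation}\tag{$P_\mu$}\label{P}
x_\mu=x_\mu(\alpha):=\argmin_{x\in\R^m}\{\alpha g(Ax-b)+\kappa_\mu(x)\}.
\end{equation}
The associated dual solution is $z_\mu=-\alpha\nabla g(Ax_\mu-b)$. When only i.i.d.\ samples $X_1,\dots,X_n$ from $\mu$ are available, the \emph{empirical MEM method} solves the same problem with the prior $\hmu=\frac1n\sum_i\delta_{X_i}$.

King-Roskamp, Choksi and Hoheisel \cite{KCH} proved that $x_\hmu$ converges to $x_\mu$ at rate $n^{-1/4}$ for compactly supported priors. King-Roskamp, Rioux, Choksi and Hoheisel \cite{KRCH} improved the rate to $n^{-1/2}$, and proved almost sure convergence of a clipped stochastic gradient method. They asked about minimax optimality and about priors with unbounded support. Their constant contains the factor
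\[
e^{2T},\qquad T:=\|A\|\,\|z_\mu\|\max_{u\in\operatorname{supp}\mu}\|u\|.
\]
When an image with $m$ pixels is denoised at a fixed noise level, $T$ is typically of order $m$. The bound is then informative only for exponentially large $n$. It leaves open what the method computes from fewer samples, and whether another estimator could use them better.

Our first objective is to answer these two questions. The central object is the \emph{capped solution} $x^{[M]}$, obtained from \eqref{P} by admitting only distributions $Q$ with $dQ/d\mu\le M$. For an arbitrary compactly supported prior we show that
\begin{equation}\label{intro1}
x_\hmu\approx x^{[n]}
\end{equation}
to relative accuracy $\varepsilon$, unless $n$ lies in one of $O(\varepsilon^{-2}\log(2/\varepsilon))$ dyadic intervals. We also show that the distance from $x^{[n]}$ to $x_\mu$ is at most five times the local minimax risk at $\mu$ (Theorem \ref{thm:main}). Here errors are measured through the dual solutions, which for least squares amounts to the seminorm $\|A\cdot\|$.

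Our second objective is to make \eqref{intro1} explicit. Let $\alpha_n$ be the parameter at which $\kappa_\mu(x_\mu(\cdot))$ reaches $\log n$. For least squares and any log-concave prior, Theorem \ref{thm:freeze} gives
\begin{equation}\label{intro2}
\E\big\|Ax_\hmu(\alpha)-Ax_\mu(\min\{\alpha,\alpha_n\})\big\|^2\le C\,\frac{\log\log n}{\log n}\,\E_\mu\|AX-b\|^2
\end{equation}
for all $\alpha>0$ and $n\ge3$, with a universal constant $C$. A finite training set therefore acts as a ceiling on the fidelity parameter. Once $\log n$ exceeds $\kappa_\mu(x_\mu)$, the ceiling is inactive. Before that point, the bias it causes is unavoidable for every estimator, up to a constant factor and the error in \eqref{intro2}. Our third objective is an algorithm that reaches the same limits in one pass over the data.

Several lines of work lie close to ours. For a \emph{fixed} target $Q$ with concentrated log-likelihood ratio, Chatterjee and Diaconis \cite{CD} showed that importance sampling needs about $e^{\KL(Q\Vert\mu)}$ samples. Truncated likelihood ratios play a similar role in approximate rejection sampling \cite{BP}. Freezing of an empirical exponential tilt in a fixed direction is the phase transition of Derrida's random energy model \cite{Der}; see \cite{RAT} for its effect on estimators of rate functions. In MEM the tilt is fitted to the sample, in a space whose dimension may exceed $n$, so these results do not describe the solution. The Cram\'er transform, which is $\kappa_\mu$, also governs thresholds for random polytopes \cite{DFM,BC,Paf}, and Lemma \ref{lem:flat} below is a variant of an inequality of Brazitikos and Chasapis \cite{BC}. Means of capped densities form the zonoid regions of \cite{KM}, and capped entropic objectives serve as computational surrogates in \cite{LCDS,GKZD}. Our benchmark is the hardest local alternative of \cite{CL,ZCDL}; see \cite{JP} for recent local lower bounds in stochastic convex optimization.

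In short, we obtain the following.
\begin{enumerate}[label=(\roman*)]
\item A dimension-free deterministic equivalent of the empirical MEM solution for arbitrary compactly supported priors, with a matching lower bound for all estimators.
\item A freezing law at entropy $\log n$ for log-concave priors and discrete product priors. The rate in \eqref{intro2} is optimal up to the factor $\log\log n$.
\item A one-pass algorithm with a nonasymptotic guarantee, which is optimal at every compactly supported prior up to polynomial factors in the sample size.
\end{enumerate}

Section \ref{sec:prelim} introduces the capped problem. Section \ref{sec:general} treats arbitrary priors, Section \ref{sec:freeze} proves the freezing law, and Section \ref{sec:sgd} analyzes the algorithm.

\medskip\noindent
\emph{Notation:} The norm $\|\cdot\|$ is Euclidean, $s_+=\max\{s,0\}$ and $s\wedge t=\min\{s,t\}$. The letter $C$ denotes universal constants, whose value may change from line to line.

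\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from convex analysis and probability}

Our standing assumption is that
\begin{equation}\tag{A1}\label{A1}
g:\R^d\to\R\text{ is convex},\quad \nabla g\text{ is $1$-Lipschitz},\quad \min g=g(0)=0.
\end{equation}
Any other Lipschitz constant can be absorbed into $\alpha$. The least squares, Huber and log-cosh losses are covered. By \cite[Theorem 18.15]{BaCo},
\begin{equation}\label{smooth}
\tfrac12\|\nabla g(q)-\nabla g(p)\|^2\le g(q)-g(p)-\langle\nabla g(p),q-p\rangle\le\tfrac12\|q-p\|^2 .
\end{equation}
We also have $0\le g(p)\le\frac12\|p\|^2$ and $\|\nabla g(p)\|\le\|p\|$.

Every prior $\mu$ below is compactly supported or log-concave. In the second case we may assume that $\mu$ has a Lebesgue density, by passing to the affine hull of its support. We use two classical facts about such measures. The function $t\mapsto\mu(\langle e,\cdot\rangle\ge t)$ is log-concave for each $e$ \cite{Pre}. Borell's lemma \cite{Bor} states that, for every nonzero affine map $U$,
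\begin{equation}\label{borell}
\int\exp\Big(\frac{\|U\|}{C\,(\int\|U\|^2d\mu)^{1/2}}\Big)d\mu\le2 .
\end{equation}

Let $\D$ be the set of probability densities $v$ with respect to $\mu$ whose entropy $\Ent(v):=\int v\log v\,d\mu$ is finite, and let $\D_M:=\{v\in\D:v\le M\}$. The Gibbs inequality reads
\begin{equation}\label{gibbs}
\int fv\,d\mu\le\Ent(v)+\log\int e^f d\mu .
\end{equation}

\begin{lemma}[Entropy comparison]\label{lem:ent}
Let $v\in\D_M$ and $w\in\D$. If $w\le v$ wherever $v<M$, then $\Ent(v)\le\Ent(w)$.
\end{lemma}

\begin{proof}
The function $\varphi(s)=s\log s-(1+\log M)s$ decreases on $[0,M]$ and is minimal at $M$. Hence $\varphi(v)\le\varphi(w)$ pointwise, and it remains to integrate.
\end{proof}

\subsection{The MEM problem and its capped version}

For our priors, $\kappa_\mu$ is the convex conjugate of the log-moment generating function. It is lower semicontinuous and coercive, and \eqref{P} has a unique solution. A point $x$ equals $x_\mu$ if and only if it is the mean of the probability measure proportional to
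\begin{equation}\label{tilt}
\exp\big(-\alpha\langle\nabla g(Ax-b),Au\rangle\big)\,d\mu(u),
\end{equation}
and this measure then attains $\kappa_\mu(x_\mu)$. See \cite[Section 2.3]{KRCH} for compact support. For log-concave $\mu$, the moment generating function is finite exactly on an open neighborhood of $0$, so the theory of regular exponential families applies \cite{Bro,VCGHS}.

Put $\tau:=1/\alpha$ and $U(u):=Au-b$. For $v\in\D$ define
\[
x(v):=\int u\,v(u)\,d\mu(u),\qquad p(v):=Ax(v)-b,\qquad J(v):=g(p(v))+\tau\Ent(v).
\]
Then \eqref{P} amounts to minimizing $J$ over $\D$. We compare the two values
\[
V(M):=\min_{v\in\D_M}J(v),\qquad \hat V_n:=\min_x\{g(Ax-b)+\tau\kappa_\hmu(x)\}.
\]
The scale of the problem is given by
\[
R:=\sup_{u\in\operatorname{supp}\mu}\|Au-b\|,\qquad R_2:=\Big(\int\|Au-b\|^2d\mu(u)\Big)^{1/2}\le R,
\]
and we exclude the trivial case $R=0$. The choice $v=1$ shows that $0\le V(M)\le R_2^2/2$.

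\begin{lemma}[Capped solutions]\label{lem:cap}
For $1<M<\infty$, $J$ has a unique minimizer $v_M$ on $\D_M$. Write $x^{[M]}:=x(v_M)$, $p_M:=p(v_M)$ and $y_M:=\nabla g(p_M)$. Then
\begin{equation}\label{VI}
\langle y_M,p(v)-p_M\rangle+\tau\big(\Ent(v)-\Ent(v_M)\big)\ge0\qquad\forall v\in\D_M,
\end{equation}
and there is $t_M\in\R$ such that
\begin{equation}\label{form}
v_M=M\wedge e^{\zeta_M},\qquad \zeta_M:=-\alpha\big(\langle y_M,U\rangle+t_M\big).
\end{equation}
Moreover, $\|y_M\|\le\|p_M\|\le R$ and $|t_M|\le R^2$.
\end{lemma}

\begin{proof}
The set $\D_M$ is convex and weakly compact in $L^2(\mu)$. On it, $x(\cdot)$ is weakly continuous, and $\Ent$ is strictly convex and weakly lower semicontinuous. This gives existence and uniqueness. For \eqref{VI}, compare $v_M$ with $v_M+s(v-v_M)$, use the convexity of $\Ent$, and let $s\downarrow0$.

By the intermediate value theorem, we can choose $t_M$ so that $M\wedge e^{\zeta_M}$ has integral one. This function is the unique pointwise minimizer of $s\log s-s-s\zeta_M$ over $s\in[0,M]$. It is therefore the unique minimizer of the left side of \eqref{VI}, and so equals $v_M$. Finally, $t_M>R^2$ would force $v_M<1$ everywhere, and $t_M<-R^2$ would force $v_M>1$.
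\end{proof}

For compactly supported priors we also allow $M=\infty$. By \eqref{tilt}, the lemma remains true, with $x^{[\infty]}=x_\mu$.

We measure errors by the pseudometric
\[
\varrho(x,x'):=\|\nabla g(Ax-b)-\nabla g(Ax'-b)\|.
\]
Thus $\varrho(x_\nu,x_\mu)=\|z_\nu-z_\mu\|/\alpha$. For least squares, $\varrho(x,x')=\|A(x-x')\|$, which in denoising is the Euclidean distance. The \emph{local minimax risk} at $\mu$ is
\begin{equation}\label{risk}
\mathcal R_n(\mu):=\sup_{\nu\le2\mu}\ \inf_{\tilde x}\ \max_{\pi\in\{\mu,\nu\}}\E_{\pi^{\otimes n}}\big[\varrho(\tilde x,x_\pi)\big].
\end{equation}
The infimum is over all estimators based on $n$ samples, and these may use the knowledge that the prior is $\mu$ or $\nu$. If $\mu$ is log-concave, we restrict the supremum to log-concave priors $\nu$.

\section{Local minimax optimality for arbitrary priors}\label{sec:general}

One part of the next theorem uses a tail condition with a parameter $\lambda\in(0,R]$. For all unit vectors $e$ and all $t\in\R$,
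\begin{equation}\tag{A2}\label{A2}
\mu(\langle e,U\rangle>t)\le\tfrac12\quad\Longrightarrow\quad \mu(\langle e,U\rangle>t+\lambda)\le\tfrac12\,\mu(\langle e,U\rangle>t).
\end{equation}
The other parts need only compact support.

\begin{theorem}[Deterministic equivalent and optimality]\label{thm:main}
Let $\mu$ have compact support. For $n\ge2$, put $\delta_n^2:=\E[\varrho(x_\hmu,x^{[n]})^2]$.
\begin{enumerate}[label=(\roman*)]
\item We have $\varrho(x^{[n]},x_\mu)\le5\mathcal R_n(\mu)$, and hence
\[
\E[\varrho(x_\hmu,x_\mu)]\le5\mathcal R_n(\mu)+\delta_n .
\]
\item For every $\varepsilon\in(0,1)$, the set $\{n:\delta_n>\varepsilon R\}$ meets at most $C\varepsilon^{-2}\log(2/\varepsilon)$ of the intervals $[2^j,2^{j+1})$.
\item Under \eqref{A2}, $\delta_n^2\le C\lambda R\log(2R/\lambda)+CR^2/n$ for every $n\geq 2$.
\item For every $n$ and every $M>1$,
\[
\E[\varrho(x_\hmu,x_\mu)^2]\le6R\,\|A(x^{[M]}-x_\mu)\|+36R^2M/n .
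\]
\end{enumerate}
\end{theorem}

Part (iv) also covers the exceptional sample sizes of (ii). For least squares, it combines with (i) as follows. If $\mathcal R_N(\mu)\le\varepsilon^2R$, then the empirical MEM method has root mean squared error at most $9\varepsilon R$ for every $n\ge N/\varepsilon^2$.

\begin{remark}[Generative priors]
Let $\mu$ be the image of a standard Gaussian measure under a bounded $L$-Lipschitz map. Then the implication in \eqref{A2} holds with $\lambda=2L\|A\|$, by the argument of Gromov and Milman \cite{GM}. Indeed, $f=1\wedge(\langle e,U\rangle-t)_+/\lambda$ vanishes with probability at least $1/2$, so the Gaussian Poincar\'e inequality gives
\[
\tfrac12\mu(\langle e,U\rangle>t+\lambda)\le\operatorname{var}_\mu(f)\le L^2\|A\|^2\lambda^{-2}\mu(\langle e,U\rangle>t).
\]
\end{remark}

The proof of Theorem \ref{thm:main} has three steps.
\begin{enumerate}
\item Thinning $\mu$ on a half-space of mass at most $1/M$ produces a prior whose MEM solution is exactly $x^{[M]}$. This gives the lower bound.
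\item The expected empirical value lies between $V(n)$ and $V(M)+18R^2M/n$, and its excess over $V(n)$ controls $\delta_n^2$. No uniform law of large numbers is used, which is why the dimension does not appear.
\item The increments of the bounded monotone function $V$ are estimated in three ways, which yield (ii), (iii) and (iv).
\end{enumerate}
Proposition \ref{prop:lower} and Lemmas \ref{lem:avg} and \ref{lem:samp} also apply to log-concave priors.

\subsection{A lower bound for all estimators}

\begin{proposition}[An indistinguishable prior]\label{prop:lower}
For $2\le M<\infty$ there is a prior $\nu\le(1-1/M)^{-1}\mu$ with $x_\nu=x^{[M]}$. It is log-concave if $\mu$ is. Consequently $\varrho(x^{[n]},x_\mu)\le5\mathcal R_n(\mu)$ for $n\ge2$. The same holds if $\varrho$ is replaced, here and in \eqref{risk}, by the Euclidean distance.
\end{proposition}

\begin{proof}
The function $h=1\wedge Me^{-\zeta_M}$ is log-concave. It equals one outside $\{v_M=M\}$, a set of mass at most $1/M$. Thus $Z=\int h\,d\mu\ge1-1/M$, and we set $\nu=h\mu/Z$. The probability measure proportional to $e^{\zeta_M}\nu$ is $v_M\mu$, whose mean is $x^{[M]}$. By the criterion \eqref{tilt}, $x_\nu=x^{[M]}$.

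Take $M=n$. Then $\nu\le2\mu$ and $\nu^{\otimes n}\le4\mu^{\otimes n}$. For any estimator $\tilde x$, the triangle inequality gives
\[
\varrho(x_\nu,x_\mu)\le\E_{\nu^{\otimes n}}[\varrho(\tilde x,x_\nu)+\varrho(\tilde x,x_\mu)]
\le\E_{\nu^{\otimes n}}[\varrho(\tilde x,x_\nu)]+4\,\E_{\mu^{\otimes n}}[\varrho(\tilde x,x_\mu)].\qedhere
\]
\end{proof}

\subsection{Comparison of optimal values}

The cap $n$ arises because the optimal weights, averaged over the sample, define a density bounded by $n$.

\begin{lemma}[Averaging]\label{lem:avg}
There is $\bar v\in\D_n$ such that, for every $x\in\R^m$ and $p=Ax-b$,
\begin{equation}\label{avg}
\E[\hat V_n]\ge g(p)+\langle\nabla g(p),p(\bar v)-p\rangle+\tau\Ent(\bar v)+\tfrac12\E[\varrho(x_\hmu,x)^2].
\end{equation}
In particular, $\frac12\E[\varrho(x_\hmu,x^{[M']})^2]\le\E[\hat V_n]-V(M')$ for all $M'\ge\max\{n,2\}$.
\end{lemma}

\begin{proof}
Let $\hat Q$ be the optimal distribution for the prior $\hmu$. It is carried by the sample, so $\hat Q\le n\hmu$. Hence $\E[\hat Q]=\bar v\mu$ with $\bar v\in\D_n$, and $x(\bar v)=\E[x_\hmu]$. Joint convexity of the KL divergence gives $\Ent(\bar v)\le\E[\KL(\hat Q\Vert\hmu)]$. Now apply the left inequality in \eqref{smooth} with $q=Ax_\hmu-b$ and take expectations. This proves \eqref{avg}. The last claim follows from \eqref{VI}, since $\bar v\in\D_{M'}$.
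\end{proof}

In the other direction we use a weighted form of Maurey's sampling argument.

\begin{lemma}[Sampling]\label{lem:samp}
Let $v\in\D$ be bounded, and put $p=p(v)$ and $\chi=\int v^2d\mu$. On $\{v>0\}$, let $\xi=\langle\nabla g(p),U-p\rangle+\tau(\log v-\Ent(v))$. Then
\[
\E[\hat V_n]\le J(v)+\frac1n\Big[2\Big(\chi\int v^2\xi^2d\mu\Big)^{1/2}+2\int v^2\|U-p\|^2d\mu+\tau(\chi-1)+4\chi R_2^2\Big].
\]
\end{lemma}

\begin{proof}
Set $S=\int v\,d\hmu$, $G=\int v(U-p)\,d\hmu$ and $\Xi=\int v\xi\,d\hmu$. Each of $S-1$, $G$ and $\Xi$ is an average of $n$ centered i.i.d.\ terms. If $S\ge1/2$, we use $v/S$ as a trial density for the empirical problem. By \eqref{smooth},
\[
\hat V_n-J(v)\le\frac\Xi S+\frac{\|G\|^2}{2S^2}-\tau\log S\le B,
\]
where
\[
B:=\Xi+2|\Xi||1-S|+2\|G\|^2+\tau(1-S)+\tau(1-S)^2 .
\]
If $S<1/2$, then $B\ge0$, and the trial density $1$ gives $\hat V_n\le\frac12\|\bar U\|^2$, where $\bar U=\int U\,d\hmu$. In both cases,
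\[
\hat V_n\le J(v)+B+\|\E\bar U\|^2\,\mathbf 1_{\{S<1/2\}}+\|\bar U-\E\bar U\|^2 .
\]
By Cauchy--Schwarz, $n\E[B]$ is at most the sum of the first three terms in the bracket. Chebyshev's inequality gives $\mathbb P(S<1/2)\le4\chi/n$. Since $\chi\ge1$, the last two terms above have total expectation at most $4\chi R_2^2/n$.
\end{proof}

\begin{corollary}[Basic estimate]\label{cor:basic}
Let $\mu$ have compact support, let $1<M\le\infty$, and put $\chi_M=\int v_M^2\,d\mu\le M$. Then $\E[\hat V_n]\le V(M)+18R^2\chi_M/n$. Consequently, for $M'\ge\max\{n,2\}$,
\begin{equation}\label{basic}
\E[\varrho(x_\hmu,x^{[M']})^2]\le2\big(V(M)-V(M')\big)+36R^2\chi_M/n .
\end{equation}
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:samp} to $v_M$. By \eqref{form}, $\xi$ differs by a constant from $(\tau\log M+\langle y_M,U\rangle)\wedge(-t_M)$, whose oscillation on $\operatorname{supp}\mu$ is at most $2R^2$. Since $\int v_M\xi\,d\mu=0$, we get $|\xi|\le2R^2$. Likewise $\log v_M$ has oscillation at most $2\alpha R^2$. Hence $\chi_M\le e^{2\alpha R^2}$, and
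\[
\tau(\chi_M-1)\le\tau\chi_M\log\chi_M\le2R^2\chi_M .
\]
As $\|U-p_M\|\le2R$, the bracket is at most $(4+8+2+4)R^2\chi_M$. Lemma \ref{lem:avg} now gives \eqref{basic}.
\end{proof}

\subsection{Increments of the capped value}

In this subsection $\mu$ has compact support.

\begin{lemma}[Value gap]\label{lem:gap}
For $M>1$, we have $V(M)-V(\infty)\le3R\,\|A(x^{[M]}-x_\mu)\|$.
\end{lemma}

\begin{proof}
Let $\Delta=\|p_M-p_\infty\|\le2R$. The oscillation of $\zeta_M-\zeta_\infty$ on $\operatorname{supp}\mu$ is at most $2\alpha R\Delta$.

Suppose first that $\zeta_M\ge\zeta_\infty$ on $\operatorname{supp}\mu$. Then $v_\infty\le v_M$ wherever $v_M<M$. By Lemma \ref{lem:ent},
\[
V(M)-V(\infty)\le g(p_M)-g(p_\infty)\le R\Delta.
\]
Otherwise $\log(v_M/v_\infty)\le\zeta_M-\zeta_\infty\le2\alpha R\Delta$ throughout $\operatorname{supp}\mu$. Using $\log v_\infty=\zeta_\infty$ and \eqref{smooth}, we obtain
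\begin{align*}
V(M)-V(\infty)&=g(p_M)-g(p_\infty)-\langle y_\infty,p_M-p_\infty\rangle+\tau\int v_M\log\frac{v_M}{v_\infty}\,d\mu\\
&\le\tfrac12\Delta^2+2R\Delta\le3R\Delta.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Slow variation]\label{lem:slow}
Under \eqref{A2}, $V(M)-V(n)\le\lambda R\,(\log_2(n/M)+3)$ for $2\le M\le n$.
\end{lemma}

\begin{proof}
Let $w=v_n$ and $Y=-\langle y_M,U\rangle$. Choose $t$ with $\mu(Y>t)\le1/M\le\mu(Y\ge t)$. Then
\[
\int_{\{Y\ge t\}}(M-w)_+\,d\mu\ge1-\int(M\wedge w)\,d\mu .
\]
Hence $v=M\wedge w+\theta(M-w)_+\mathbf 1_{\{Y\ge t\}}$ lies in $\D_M$ for some $\theta\in[0,1]$. By Lemma \ref{lem:ent}, $\Ent(v)\le\Ent(w)$. Convexity of $g$ and \eqref{VI} give
\[
V(M)-V(n)\le\langle y_M,p(v)-p(w)\rangle=\int(Y-t)(w-v)\,d\mu\le\int(Y-t)_+w\,d\mu .
\]
By \eqref{A2}, $\mu(Y>t+j\lambda R)\le2^{-j}/M$ for all integers $j\ge0$. Since $w\le n$, the last integral is at most $\lambda R\sum_{j\ge0}(1\wedge2^{-j}n/M)$, which gives the claim.
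\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Proposition \ref{prop:lower}.

For (ii), let $k$ be the least integer with $36\cdot2^{-k}\le\varepsilon^2/2$. If $j>k$ and $2^j\le n<2^{j+1}$, then \eqref{basic} with $M=2^{j-k}$ and $M'=n$ gives
\[
\delta_n^2\le2\big(V(2^{j-k})-V(2^{j+1})\big)+\varepsilon^2R^2/2 .
\]
The function $V$ is nonincreasing, with values in $[0,R^2/2]$. The differences in parentheses therefore sum over $j$ to at most $(k+1)R^2/2$. At most $2(k+1)/\varepsilon^2$ of them exceed $\varepsilon^2R^2/4$. Adding the indices $j\le k$ proves (ii).

For (iii), use \eqref{basic} and Lemma \ref{lem:slow} with $M=\max\{2,n\lambda/R\}$ and $M'=n$. For (iv), use \eqref{basic} with $M'=\infty$ and Lemma \ref{lem:gap}.
\end{proof}

\begin{remark}[The exponential constant]\label{rem:two}
With $M=M'=\infty$, \eqref{basic} gives the parametric bound $\E[\varrho(x_\hmu,x_\mu)]\le6Re^{T}/\sqrt n$, because $\chi_\infty\le e^{2T}$. This halves the exponent in the dual bound of \cite{KRCH}, and no further reduction is possible. Take least squares with $A=b=1$, and let $\mu$ be the prior on $\{-1,1\}$ with $\mu(\{1\})=(1+e^{2\alpha})^{-1}$. Then $x_\mu=0$ and $T=\alpha$. For $2\le n\le e^{2T}/4$ we have $x^{[n]}\le-1/2$, and so $\mathcal R_n(\mu)\ge1/10$.
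\end{remark}

\section{Freezing of the regularization path}\label{sec:freeze}

Define the \emph{freezing parameter}
\[
\alpha_n:=\sup\{a>0:\ \kappa_\mu(x_\mu(a))\le\log n\}\in(0,\infty].
\]
The next theorem covers two families of priors. The second includes independent binary pixels, as in barcode models \cite{RSCHM}.

\begin{theorem}[Freezing law]\label{thm:freeze}
Let $n\ge3$, and suppose that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The prior $\mu$ is log-concave. In this case put $e_n^2=R_2^2\,\log\log n/\log n$.
\item The prior $\mu$ is a product of finitely supported measures on $\R$, each of whose atoms has mass at least $q$. In this case put $e_n^2=R^2(\log(e/q)/\log n)^{1/3}$.
\end{enumerate}
Then, for every $\alpha>0$,
\begin{align}
\E\big[\varrho\big(x_\hmu(\alpha),x_\mu(\alpha\wedge\alpha_n)\big)^2\big]&\le Ce_n^2,\label{fr1}\\
\varrho\big(x_\mu(\alpha\wedge\alpha_n),x_\mu(\alpha)\big)&\le5\mathcal R_n(\mu)+Ce_n.\label{fr2}
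\end{align}
In particular, $\E[\varrho(x_\hmu,x_\mu)^2]\le Ce_n^2$ whenever $n\ge\exp\kappa_\mu(x_\mu)$.
\end{theorem}

\begin{remark}[Gaussian denoising]
Take least squares with $\mu=N(0,I_m)$, $A=I$ and $\alpha=\sigma^{-2}$. Let $\|b\|^2=(1+\sigma^2)m$, the typical value at noise level $\sigma$. Then $x_\mu(a)=ab/(1+a)$ and $\kappa_\mu(x_\mu)=m/(2+2\sigma^2)$. Fix $\sigma$ and $\theta\in(0,1)$, and let $\log n=\theta\kappa_\mu(x_\mu)$. By \eqref{fr1},
\[
\E\|x_\hmu-\sqrt\theta\,x_\mu\|^2=O(\log m),
\]
whereas $\|x_\mu\|^2$ is of order $m$. By \eqref{fr2}, every estimator has error of order $\sqrt m$ at $\mu$ or at a log-concave neighbor. For $\theta\ge1$, the mean squared error of $x_\hmu$ is $O(\log m)$. The threshold $\log n=\kappa_\mu(x_\mu)$ is thus sharp.
\end{remark}

The proof compares the cap on the density with a cap on the entropy. For $r>0$, let
\[
W(r):=\min\{g(Ax-b)+\tau\kappa_\mu(x):\ \kappa_\mu(x)\le r\}.
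\]

\begin{lemma}[Reduction to values]\label{lem:W}
Let $a_r=\sup\{a>0:\kappa_\mu(x_\mu(a))\le r\}$.
\begin{enumerate}[label=(\roman*)]
\item The minimum $W(r)$ is attained at $x_\mu(\alpha\wedge a_r)$.
\item We have $0\le W(r)\le R_2^2/2$, and $W((1-\varepsilon)r)\le W(r)+\varepsilon R_2^2/2$ for $\varepsilon\in(0,1)$.
\item Both \eqref{fr1} and \eqref{fr2} follow from
\begin{equation}\label{goal}
\E[\hat V_n]\le W(\log n)+Ce_n^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The optimal value of \eqref{P} is concave, hence continuous, in the parameter. By coercivity, lower semicontinuity and uniqueness, $x_\mu(a)$ is continuous in $a$. It follows that $\kappa_\mu(x_\mu(a))$ is continuous too. Comparing the objectives at two parameters shows that it is nondecreasing, and it is at most $aR_2^2/2$.

If $\alpha\le a_r$, then $x_\mu(\alpha)$ is feasible and hence optimal. Otherwise $\kappa_\mu(x_\mu(a_r))=r$, and we write the objective as
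\[
\big[g(Ax-b)+\kappa_\mu(x)/a_r\big]+(\tau-1/a_r)\kappa_\mu(x).
\]
On the feasible set, both summands are minimized at $x_\mu(a_r)$.

(ii) At the mean of $\mu$, the function $\kappa_\mu$ vanishes and the objective is at most $R_2^2/2$. Take the convex combination of this point and the minimizer for $W(r)$, with weights $\varepsilon$ and $1-\varepsilon$.

(iii) Let $x'=x_\mu(\alpha\wedge\alpha_n)$ and $p'=Ax'-b$. Every $v\in\D_n$ satisfies $\kappa_\mu(x(v))\le\Ent(v)\le\log n$. First-order optimality of $x'$, as in \eqref{VI}, therefore gives
\[
g(p')+\langle\nabla g(p'),p(v)-p'\rangle+\tau\Ent(v)\ge W(\log n)\qquad\forall v\in\D_n .
\]
With \eqref{avg}, this yields $\frac12\E[\varrho(x_\hmu,x')^2]\le\E[\hat V_n]-W(\log n)$, and so \eqref{fr1}. With $v=v_n$, \eqref{smooth} and Lemma \ref{lem:avg}, it yields
\[
\tfrac12\varrho(x^{[n]},x')^2\le V(n)-W(\log n)\le\E[\hat V_n]-W(\log n).
\]
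Now \eqref{fr2} follows from Proposition \ref{prop:lower}.
\end{proof}

\subsection{Log-concave priors}

Under a log-concave prior, a density of entropy $K$ can be replaced by one of height roughly $e^K$ with the same mean. The half-space estimate in the proof is a version of the one in \cite{BC}.

\begin{lemma}[Flattening]\label{lem:flat}
Let $\mu$ be log-concave, $w\in\D$ and $K=\Ent(w)$. There is $v\in\D$ with $x(v)=x(w)$ and $v\le M_0:=(K+2)e^{K+2}$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$, and let $H_u=\{u':\langle e,u'-u\rangle\ge0\}$. The function $f(u)=-\log\mu(H_u)$ is convex, and under $\mu$ it has the standard exponential distribution. Let $\theta=(K+1)/(K+2)$. Jensen's inequality and \eqref{gibbs}, applied to $\theta f$, give
\[
f(x(w))\le\int fw\,d\mu\le\frac{K-\log(1-\theta)}\theta\le K+\log(K+2)+2 .
\]
Hence the normalized indicator of $H_{x(w)}$ lies in $\D_{M_0}$, and its mean $x$ satisfies $\langle e,x\rangle\ge\langle e,x(w)\rangle$. Since $e$ was arbitrary, $x(w)$ cannot be strictly separated from the compact convex set $\{x(v):v\in\D_{M_0}\}$.
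\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze} in case (a)]
We verify \eqref{goal}. Since $\E[\hat V_n]\le R_2^2/2$, we may assume that $r=\log n$ exceeds a large universal constant.

\emph{Small $\alpha$.} Suppose that $\alpha R_2^2\le1/r$, and let $\bar p=\int U\,d\mu$. The trial density $1$ and \eqref{smooth} give $\E[\hat V_n]\le g(\bar p)+R_2^2/(2n)$. By convexity of $g$ and \eqref{gibbs},
\[
W(r)\ge g(\bar p)-\tau\log\int e^{-\alpha\langle\nabla g(\bar p),U-\bar p\rangle}d\mu\ge g(\bar p)-C\alpha R_2^4 .
\]
For the last step, note that the exponent is centered and is bounded in absolute value by $\alpha R_2(\|U\|+R_2)$. Thus \eqref{borell} bounds the integral by $1+C(\alpha R_2^2)^2$. This proves \eqref{goal} for such $\alpha$.

\emph{Construction of a bounded density.} Now suppose that $\alpha R_2^2>1/r$. Put
\[
M=n/r^3,\qquad r'=r-5\log r,\qquad \beta=1\wedge\frac{2\alpha R_2^2}{r}\ge r^{-2}.
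\]
By Lemma \ref{lem:W}(i) and \eqref{tilt}, there is $w\in\D$ with $J(w)=W(r')$ and $K:=\Ent(w)\le r'$. Also $K\le\alpha W(r')\le\alpha R_2^2/2$. We flatten only the top fraction $\beta$ of $w$, so that the cost in entropy stays proportional to $\alpha$. As $\mu$ has no atoms, there is a set $\Omega$ with $\int_\Omega w\,d\mu=\beta$ such that $w$ is at least as large on $\Omega$ as off $\Omega$. Let $w_1=w\mathbf 1_\Omega/\beta$. We claim that
\begin{equation}\label{claim}
\Ent(w_1)\le r',\qquad w\mathbf 1_{\Omega^c}\le M/2 .
\end{equation}
This is clear if $\beta=1$. If $\beta<1$, we use $s\log s\le2s+2(s\log s-s+1)$, where the term in parentheses is nonnegative. It gives
\[
\frac1\beta\int_\Omega w\log w\,d\mu\le2+\frac{2K}\beta\le2+\frac r2 .
\]
Hence $\log w\le2+r/2$ off $\Omega$, and $\Ent(w_1)\le2+r/2+2\log r$. This proves \eqref{claim}.

Lemma \ref{lem:flat} provides a density $\tilde w_1$ with the same mean as $w_1$ and with $\tilde w_1\le re^{\Ent(w_1)+2}\le M/2$. In particular, $\Ent(\tilde w_1)\le\Ent(w_1)+\log r+2$. Set
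\[
v=w\mathbf 1_{\Omega^c}+\beta\tilde w_1\in\D_M .
\]
Then $x(v)=x(w)$. Convexity of the entropy gives
\[
\Ent(v)\le K+\beta\log\frac1\beta+(1-\beta)\log\frac1{1-\beta}+\beta(\log r+2)\le K+3\beta(1+\log r).
\]
Since $\tau\beta\le2R_2^2/r$, Lemma \ref{lem:W}(ii) yields
\[
J(v)\le W(r')+CR_2^2\frac{\log r}r\le W(r)+CR_2^2\frac{\log r}r .
\]

\emph{Sampling.} We apply Lemma \ref{lem:samp} to $v$. For every $s>0$,
\[
\int v\|U\|^2d\mu\le s^2+n\int_{\{\|U\|>s\}}\|U\|^2d\mu .
\]
Taking $s=CrR_2$ and using \eqref{borell}, we get $\int v\|U\|^2d\mu\le Cr^2R_2^2$. Hence $\|\nabla g(p)\|\le\|p\|\le CrR_2$. Moreover, $\int v\log^2v\,d\mu\le r^2+1$ and $\tau\le rR_2^2$. It follows that $(\int v\xi^2d\mu)^{1/2}\le Cr^2R_2^2$. Because $v\le M$ and $\chi\le M$, the bracket in Lemma \ref{lem:samp} is at most $CMr^2R_2^2$. Thus $\E[\hat V_n]\le J(v)+CR_2^2/r$, and \eqref{goal} follows.
\end{proof}

\begin{remark}[Sharpness of the rate]
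In case (a), the factor $\log\log n/\log n$ in \eqref{fr1} cannot be replaced by $o(1/\log n)$. Let $r=\log n$ and $X=(E/r,Z)$, where $E$ is standard exponential and $Z\sim N(0,I_\ell/\ell)$ is independent of $E$. Take least squares with $A=I$ and $b=(2,0)$. Then $R_2^2\le5$, and the second block of $x_\mu(a)$ vanishes for every $a$.

Let $\alpha\to\infty$ and then $\ell\to\infty$, so that the Gram matrix of $Z_1,\dots,Z_n$ tends to the identity. The optimal sample weights converge in probability to the minimizer of $s^2+\sum_i\omega_i^2$ over the simplex, where $s=2-\sum_i\omega_iE_i/r$. This minimizer has the form $\omega_i=(sE_i/r-c)_+$ for some $c$. With probability tending to one, $\max_iE_i\le3r/2$, so that $s\ge1/2$.

Let $k=\lceil4r\rceil$, and order the $E_i$ decreasingly. If $s\ge1/2$ and more than $k$ weights are positive, then $\sum_{i\le k}(E_{(i)}-E_{(k+1)})\le2r$. The left side is distributed as a sum of $k$ independent standard exponentials, so this event has vanishing probability. Hence the squared norm $\sum_i\omega_i^2$ of the second block is at least $1/k$ with probability tending to one.
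\end{remark}

\subsection{Product priors}

\begin{proof}[Proof of Theorem \ref{thm:freeze} in case (b)]
Let $r=\log n$, $c=2+\log(1/q)$ and $\varepsilon=(c/r)^{1/3}$. We may assume that $\varepsilon\le1/3$, since otherwise \eqref{goal} is trivial. By Lemma \ref{lem:W}(i), there is an exponential tilt $w$ with $J(w)=W((1-2\varepsilon)r)$ and $\Ent(w)\le(1-2\varepsilon)r$. It is a product of one-dimensional densities, each at most $1/q$.

We use the inequality
\[
s\log^2s\le\big(2+(\log s)_+\big)(s\log s-s+1).
\]
For $s\le1$ it follows by differentiation, and for $s\ge1$ it reduces to $(s+1)\log s\ge2(s-1)$. Applied to each factor, it shows that the variance of $\log w$ under $w\mu$ is at most $c\Ent(w)\le cr$. With $M=e^{(1-\varepsilon)r}$, Chebyshev's inequality gives
\[
\int(w-M)_+\,d\mu\le\frac{cr}{(\varepsilon r)^2}=\varepsilon .
\]
Choose $\theta\in[0,1]$ so that $v=M\wedge w+\theta(M-w)_+$ is a density. Then $v\in\D_M$ and $\|p(v)-p(w)\|\le2\varepsilon R$, while $\Ent(v)\le\Ent(w)$ by Lemma \ref{lem:ent}. By Lemma \ref{lem:W}(ii), $V(M)\le J(v)\le W(r)+3\varepsilon R^2$. Finally, $M/n\le1/(\varepsilon r)\le\varepsilon$. Corollary \ref{cor:basic} therefore gives $\E[\hat V_n]\le W(r)+21\varepsilon R^2$, which implies \eqref{goal}.
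\end{proof}

Some hypothesis on the prior is needed. In Remark \ref{rem:two} we have $\kappa_\mu(x_\mu)=\log\cosh\alpha\le\alpha$. Yet for $n=\lceil e^\alpha\rceil$, the empirical solution equals $-1$ with probability tending to one as $\alpha\to\infty$.

\section{A one-pass stochastic gradient method}\label{sec:sgd}

Let $\mu$ again have compact support, of diameter $D$. By \eqref{form}, the capped density is determined by the pair $(y_M,t_M)$. This pair solves $\int v_MU\,d\mu\in\partial g^*(y_M)$ and $\int v_M\,d\mu=1$, where $g^*$ is the convex conjugate of $g$. Algorithm \ref{alg} is a proximal stochastic gradient method for this system. The use of a normalizing variable $t$ goes back to Ben-Tal and Teboulle \cite{BT}, and related schemes with bounded weights appear in \cite{LCDS,GKZD}. The new point is that the bias caused by the cap is unavoidable, by Proposition \ref{prop:lower}.

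\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Capped SGD}\label{alg}
\KwData{A cap $M\in(1,n]$ and the step size $\eta=(nM)^{-1/2}$. Start from $y^0=0$ and $t^0=0$.}
\For{$k=1,\dots,n$}{
$w_k\gets M\wedge\exp\big(-\alpha(\langle y^{k-1},AX_k-b\rangle+t^{k-1})\big)$\;
$y^k\gets\prox_{\eta g^*}\big(y^{k-1}+\eta w_k(AX_k-b)\big)$\;
$t^k\gets t^{k-1}+\eta R^2(w_k-1)$\;
}
Return $\bar z=-\frac\alpha n\sum_{k=1}^ny^k$ and $\bar x=\sum_kw_kX_k\big/\sum_kw_k$.
\end{algorithm}

The method stores $O(d+m)$ numbers. For least squares, the proximal step is a division by $1+\eta$. Any known upper bound can be used in place of $R$, both in the algorithm and in the next theorem.

\begin{theorem}[Convergence of Algorithm \ref{alg}]\label{thm:sgd}
The outputs satisfy
\begin{align*}
\alpha^{-1}\E\|\bar z-z_\mu\|&\le\varrho(x^{[M]},x_\mu)+3R\,(M/n)^{1/4},\\
\E\|\bar x-x_\mu\|&\le\|x^{[M]}-x_\mu\|+CD\sqrt{1+\alpha R^2}\,(M/n)^{1/4}.
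\end{align*}
For integer $M\ge2$, the first term on each right side is at most five times the local minimax risk for $M$ samples, in the corresponding distance.
\end{theorem}

Thus, whatever dual error is attainable at $\mu$ with $N$ samples in the sense of \eqref{risk}, one pass over $N/\varepsilon^4$ samples attains five times that error plus $3\varepsilon R$. For the Euclidean primal error, with no condition on $A$, the overhead is $(1+\alpha R^2)^2/\varepsilon^4$ and the additive term is $C\varepsilon D$.

\begin{proof}
Let $\zeta^k=-\alpha(\langle y^{k-1},U\rangle+t^{k-1})$ and $v^k=M\wedge e^{\zeta^k}$, so that $w_k=v^k(X_k)$. Define
\[
\Phi_k=\|y^k-y_M\|^2+R^{-2}(t^k-t_M)^2,\qquad I_k=\int(v^k-v_M)(\zeta^k-\zeta_M)\,d\mu\ge0 .
\]
We have $y_M=\prox_{\eta g^*}(y_M+\eta p_M)$. Since $g^*$ is $1$-strongly convex, its proximal map is $(1+\eta)^{-1}$-Lipschitz. Therefore
\[
(1+2\eta)\|y^k-y_M\|^2\le\|y^{k-1}-y_M+\eta(w_kU(X_k)-p_M)\|^2 .
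\]
Expand this square and the one for $t^k$. Given $X_1,\dots,X_{k-1}$, the cross terms have total mean $-2\eta\tau I_k$. The quadratic terms are at most
\[
\eta^2R^2\big((w_k+1)^2+(w_k-1)^2\big)\le2\eta^2R^2(Mw_k+1).
\]
Now sum over $k$, using $\Phi_0\le2R^2$ and $\sum_kw_k=n+t^n/(\eta R^2)$. This gives
\[
\E[\Phi_n]+2\eta\sum_{k=1}^n\E\big[\|y^k-y_M\|^2+\tau I_k\big]\le6R^2+2\eta M\,\E[t^n].
\]
Since $\eta M\le1$ and $|t_M|\le R^2$, we have $2\eta Mt^n\le3R^2+\Phi_n$. Hence
\begin{equation}\label{sgd}
\frac1n\sum_{k=1}^n\E\big[\|y^k-y_M\|^2+\tau I_k\big]\le\frac92R^2\sqrt{M/n}.
\end{equation}
The dual bound follows from Jensen's inequality and the triangle inequality.

For the primal bound, put $\bar I=\frac1n\sum_k\E[I_k]$ and $\Delta=\frac1n\sum_k\E\int|v^k-v_M|\,d\mu$. By \eqref{sgd}, $\bar I\le\frac92\alpha R^2\sqrt{M/n}$. Since $\|\bar x-x^{[M]}\|\le D$, we may assume that $\bar I\le1$. Pointwise,
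\[
(v^k-v_M)(\zeta^k-\zeta_M)\ge(v^k-v_M)(\log v^k-\log v_M)\ge\frac{2(v^k-v_M)^2}{v^k+v_M}.
\]
Cauchy--Schwarz gives $\Delta^2\le\frac12\bar I(2+\Delta)$, and so $\Delta\le2\sqrt{\bar I}$.

Let $f$ be a vector-valued function with $\|f\|\le1$ on $\operatorname{supp}\mu$. The terms $w_kf(X_k)-\int fv^kd\mu$ are martingale differences, with second moments at most $M\,\E\int v^kd\mu$. Thus
\begin{equation}\label{mart}
\E\Big\|\frac1n\sum_kw_kf(X_k)-\int fv_M\,d\mu\Big\|\le\Delta+\sqrt{(1+\Delta)M/n}.
\end{equation}
With $S=\frac1n\sum_kw_k$, we have
\[
\bar x-x^{[M]}=\frac1n\sum_kw_k(X_k-x^{[M]})+(1-S)(\bar x-x^{[M]}).
\]
Apply \eqref{mart} to $f(u)=(u-x^{[M]})/D$ and to $f=1$. We obtain
\[
\E\|\bar x-x^{[M]}\|\le2D\big(2\sqrt{\bar I}+\sqrt{3M/n}\big),
\]
which proves the primal bound. The last assertion is Proposition \ref{prop:lower}.
\end{proof}

\section{Conclusion}

A training set of size $n$ acts on the MEM problem as a cap of $n$ on the likelihood ratio. For log-concave and discrete product priors this is equivalent to an entropy budget of $\log n$, so the MEM function itself measures how much data a reconstruction needs. No estimator can avoid the resulting bias at all nearby priors, and a one-pass method comes within polynomial factors of the optimal sample size.

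Some questions remain. We do not know whether the factor $\log\log n$ in Theorem \ref{thm:freeze} is needed, or whether the overhead $\varepsilon^{-4}$ of Algorithm \ref{alg} can be lowered to $\varepsilon^{-2}$. Our description of $x_\hmu$ also says nothing about its component in the kernel of $A$, which we control only for the output of the algorithm.

\end{document}
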